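# Gabor phase retrieval via semidefinite programming: linear error from the optimal number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the Gabor coefficients of $f\in L^2(\mathbb R)$ in a rectangle of the time-frequency plane, given spectrogram samples with noise of size $\varepsilon$. Jaming and Rathmair showed that, for connected spectrograms, semidefinite programming achieves an error $O(\varepsilon^{1/4})$ from $O(\ln^2\frac1\varepsilon)$ samples. We obtain an error $O(\varepsilon)$ from $O(\ln\frac1\varepsilon/\ln\ln\frac1\varepsilon)$ samples at explicit, deterministic positions, and we prove that both orders are optimal. The sample count is also sharp in the two side lengths of the rectangle, even among adaptive methods with noiseless data. The size of the semidefinite programs is bounded independently of the rectangle. The proofs combine an extremal argument in weighted Fock spaces with a minimum modulus estimate and eigenvector synchronization.

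## 1. Introduction

In phase retrieval one observes the moduli of linear measurements of a signal and seeks the signal up to a unimodular constant. A reconstruction method is judged by the number of measurements it needs, by its sensitivity to noise and by its cost. We address these questions for the Gabor transform
$$
\mathcal Gf(x,y)=\langle f,\pi(x,y)\varphi\rangle,\qquad \varphi(t)=2^{1/4}e^{-\pi t^2},\quad \pi(x,y)\varphi(t)=e^{2\pi iyt}\varphi(t-x).
$$
The data are finitely many noisy values of the spectrogram $\mathcal Sf=|\mathcal Gf|^2$.

### 1.1. Aim of this paper & related results

Let $\mathfrak a=1/\sqrt2$, $T\ge1$ and $0<S\le T$. (The Fourier transform exchanges the roles of $S$ and $T$.) Put
$$
Q=[-T,T]\times[-S,S],\qquad \Lambda=Q\cap\mathfrak a\mathbb Z^2,\qquad \mathbf v_f=(\mathcal Gf(\lambda))_{\lambda\in\Lambda}.
$$
The task is to approximate $\mathbf v_f$ with respect to $\operatorname{dist}(\mathbf v,\mathbf w)=\min_{\vartheta\in\mathbb R}|\mathbf v-e^{i\vartheta}\mathbf w|$.

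The closest earlier result is due to Jaming and Rathmair [16, Theorem 2.8]. Suppose that $\mathcal Sf\le1$ and that the noise is at most $\varepsilon/2$, and write $L=\ln(1/\varepsilon)$. They sample on a lattice of mesh $\asymp L^{-1/2}$, at
$$
\asymp L\,(T+\sqrt L)(S+\sqrt L)\tag{1}
$$
points, and solve two semidefinite programs (SDPs) in the spirit of PhaseLift [6]. For small $\varepsilon$ their error is at most
$$
177e^{0.84r^2}\Big(1+20r\,\frac{|\mathbf v_f|}{\sqrt{\lambda_2}}\Big)\,\varepsilon^{1/4}.\tag{2}
$$
Here $\lambda_2$ is the spectral gap of a weighted graph on $\Lambda$ whose edges have length less than $r$. To our knowledge this is the best guarantee available for an algorithm that treats general signals. For Gaussian shift-invariant spaces there is an algorithm of Grohs and Liehr [11].

Several related results do not come with an algorithm. For continuous data, stability under connectivity assumptions was established in [1, 13]. Bertolini, de Dios Pont, Pineau, Ramos and Taylor [3] recently proved local Lipschitz stability in $L^2$ at finite Hermite expansions. Grohs and Rathmair [14] obtain Hölder stability of exponent $1/2$, up to an error $\varepsilon$, from $\asymp\max\{L,T\}^2$ samples. No lattice determines all signals [2]. Three perturbed lattices do [12], and so do certain uniformly discrete sets, by a theorem of de Dios Pont, Greilhuber, Liehr and Taylor [7]. The proof in [7] controls $|F|^2-|G|^2$, for polynomials of degree $n$, by $O(n)$ samples at the price of a factor $e^{Cn}$.

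Our aim is to find the correct replacements for (1) and (2) and to attain both with one algorithm.

### 1.2. Contribution

Suppose that $\mathcal Sf$ reaches a fixed level $\delta$ near every point of $\Lambda$. This follows from a lower bound on $\lambda_2$. For any fixed $\eta\in(0,1)$, Theorem 2.3 gives the error bound
$$
C\,\delta^{-\eta}\sqrt{|\Lambda|/\lambda_2}\;\varepsilon
$$
from a number of samples which, for fixed $\delta$, is
$$
O\big((T+R)(S+R)\big),\qquad\text{where } R^2\ln(e+R/T)=L .
$$
Since $R\le\sqrt L$, this saves at least a factor of order $L$ in (1). Inside $Q$ the sampling density no longer depends on $\varepsilon$. Theorem 2.6 shows that the sample count is optimal, and that the factor $\sqrt{|\Lambda|/\lambda_2}\,\varepsilon$ cannot be lowered in general. The linear error bound also holds for the lattice data and the first SDP of [16] (Corollary 2.5).

Unlike those in (2), our constants are not evaluated numerically. We do not claim that the dependence on $\delta$ is optimal.

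### 1.3. Main ideas

*Positivity.* A feasible point of the SDP corresponds to a vector-valued entire function $G$ whose length is close to $|F|$ at the samples, where $F$ is the Bargmann transform of $f$. In [16] the difference $|G|^2-|F|^2$ is continued to $\mathbb C^2$ and estimated by the three lines theorem, which costs a square root. We work with the quotient $H=G/F$, as is done for scalar $G$ in [1, 13]. The function $u=|H|^2-1$ satisfies $\partial\bar\partial u=|H'|^2$. Therefore $u$, $\partial u$ and $\partial\bar\partial u$ control relative phases linearly.

*Clusters.* These three quantities can be approximated by finite differences on four nearby points. Clusters of samples were used to prove uniqueness in [12]. The difficulty is that $F$ may vanish near a cluster. We maximize a weighted combination of the three quantities, with a weight that forces the maximum away from the zeros of $F$. At the cluster next to the maximum, the discretization error can be absorbed. Arguing at a maximum is the classical route from Bernstein's inequality to sampling theorems, see [4].

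*Synchronization.* The matrix completion step of [16] costs another square root. We replace it by an eigenvector computation of the kind studied in [8, 15, 9].

### 1.4. Outline

Section 2 presents the algorithm and the results. Section 3 collects auxiliary facts. The main estimate is proved in Section 4. Sections 5 and 6 contain the proofs of the upper and the lower bounds.

## 2. Algorithm and Results

We identify $(x,y)\in\mathbb R^2$ with $x-iy\in\mathbb C$. We write $B_\rho(w)$ for the open disc of radius $\rho$ about $w$, and $d(z)$ for the distance from $z$ to $Q$. A number $r>\mathfrak a$ is fixed throughout. Two points $\lambda,\mu\in\Lambda$ are joined by an edge, written $\lambda\sim\mu$, if $0<|\lambda-\mu|<r$.

### 2.1. The reconstruction scheme

Given parameters $0<\varepsilon\le\delta\le s\le e^{-9}$, set
$$
L=\ln\tfrac1\varepsilon,\qquad \ell=\ln\tfrac1\delta,\qquad D=T+\sqrt\ell,
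$$
and define $R,P>0$ by
$$
R^2\ln(e+R/D)=L,\qquad P=\sqrt{RD}.
$$
Note that $1\le R\le\sqrt L$.

**Definition 2.1 (Sampling set).** The *coarse sites* are the points $w\in s\mathbb Z^2$ with $d(w)\le R$. If $R>64D$ there are also *fine sites*, namely the points $w\in\frac{sP}{R}\mathbb Z^2$ with $P/2\le|w|\le3P$. With $\zeta=e^{2\pi i/3}$, the *cluster* of a site $w$ is
$$
\{w,\ w+h,\ w+h\zeta,\ w+h\zeta^2\},\qquad h=\frac{s}{\ell^2(1+d(w))^6}.
$$
The set $\Omega$ is the union of all clusters.

We use the Ansatz functions of [16]. For a finite set $\Gamma\subseteq\mathfrak a\mathbb Z^2$ and a matrix $A\in\mathbb C^{\Gamma\times\Gamma}$ let
$$
\mathcal K_A(p,p')=\sum_{\gamma,\gamma'\in\Gamma}A_{\gamma,\gamma'}\;\mathcal G[\pi(\gamma)\varphi](p)\;\overline{\mathcal G[\pi(\gamma')\varphi](p')}.
$$

**Algorithm 1.** The input is $\sigma\in\mathbb R^\Omega$.

*Step 1.* For each $\lambda\in\Lambda$ put $\Gamma_\lambda=\mathfrak a\mathbb Z^2\cap B_{2L}(\lambda)$, and let $A^\lambda\in\mathbb C^{\Gamma_\lambda\times\Gamma_\lambda}$ be a solution of
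$$
\min_{A\succeq0}\ \max_{\gamma\in\Gamma_\lambda}A_{\gamma,\gamma}\qquad\text{s.t.}\quad|\mathcal K_A(\omega,\omega)-\sigma_\omega|\le\varepsilon,\quad\omega\in\Omega\cap B_L(\lambda).
$$

*Step 2.* Orient the edges arbitrarily. For each edge $e=(\lambda,\mu)$ form the $2\times2$ matrix $M^e=(\mathcal K_{A^\lambda}(p,p'))_{p,p'\in\{\lambda,\mu\}}$. Let $b^e=(b^e_\lambda,b^e_\mu)$ be a top eigenvector of $M^e$, scaled so that $|b^e|^2$ is the top eigenvalue.

*Step 3.* Let $\mathbf y\in\mathbb C^\Lambda$ be a unit vector that minimizes the Hermitian form
$$
\tilde{\mathfrak q}(y)=\sum_{e=(\lambda,\mu)}|b^e_\mu y_\lambda-b^e_\lambda y_\mu|^2 .
$$
Return $\mathbf v_*=\big(\sum_\lambda\mathcal K_{A^\lambda}(\lambda,\lambda)\big)^{1/2}\,\mathbf y$.

Step 1 is a localized version of the first SDP of [16]. For fixed $s$, each program has $O(L^2)$ constraints and a matrix variable with $O(L^2)$ rows, whatever the size of $Q$. Step 3 is an eigenvector problem for a matrix with $O(|\Lambda|)$ nonzero entries.

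### 2.2. Reconstruction of Gabor coefficients

**Definition 2.2 (Spectral gap and local level).** As in [16], let $\mathcal L\in\mathbb R^{\Lambda\times\Lambda}$ have the entries
$$
\mathcal L_{\lambda,\lambda}=\sum_{\mu\sim\lambda}\mathcal Sf(\mu),\qquad \mathcal L_{\lambda,\mu}=-|\mathcal Gf(\lambda)\,\mathcal Gf(\mu)|\quad\text{if }\lambda\sim\mu,
$$
and zeros elsewhere. The *spectral gap* $\lambda_2=\lambda_2(f)$ is the second smallest eigenvalue of $\mathcal L$. The *local level* of $f$ is
$$
\delta(f)=\min_{\lambda\in\Lambda}\ \max_{\mu\in\Lambda,\ |\mu-\lambda|<r}\mathcal Sf(\mu).
$$

By Lemma 3.4 we have $\lambda_2\le C(r)\,\delta(f)$. So a lower bound for the gap always gives one for the local level.

**Theorem 2.3.** *Let $r>\mathfrak a$ and $\eta\in(0,1)$. There are $s\in(0,e^{-9}]$ and $C>0$, depending only on $r$ and $\eta$, such that the following holds for all $0<\varepsilon\le\delta\le s$. The sampling set satisfies*
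$$
|\Omega|\le C\,(T+R)(S+R).\tag{3}
$$
*Suppose that $f\in L^2(\mathbb R)$ and $\sigma\in\mathbb R^\Omega$ satisfy*
$$
\|\mathcal Sf\|_{L^\infty}\le1,\qquad\delta(f)\ge\delta,\qquad\lambda_2\ge C\delta^{-\eta}\varepsilon,\qquad\|\sigma-\mathcal Sf\|_{\ell^\infty(\Omega)}\le\frac\varepsilon2 .
$$
*Then all programs in Algorithm 1 have solutions, and every possible output obeys*
$$
\operatorname{dist}(\mathbf v_*,\mathbf v_f)\le C\,\delta^{-\eta}\sqrt{\frac{|\Lambda|}{\lambda_2}}\;\varepsilon.\tag{4}
$$

**Remark 2.4 (Number of samples).** If $Q$ is a square, then $|\Omega|=O(|\Lambda|+L)$, uniformly in $\delta$. If $Q$ and $\delta$ are fixed and $\varepsilon\to0$, then $R^2\sim2L/\ln L$ and $|\Omega|=O(L/\ln L)$. If no lower bound for $\delta(f)$ is known in advance, one may take $\delta=\varepsilon$, and (4) gives the rate $\varepsilon^{1-\eta}$.

### 2.3. Reconstruction from lattice samples

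The linear rate does not require a change of data.

**Corollary 2.5.** *Assume the hypotheses of [16, Theorem 2.8], and let $A_*$ solve the first SDP of [16, Algorithm 1]. Run Steps 2 and 3 above with $A^\lambda=A_*$ for every $\lambda$. If $\eta\in(0,1)$ and $\varepsilon\le\varepsilon_0(r,\eta)$, then*
$$
\operatorname{dist}(\mathbf v_*,\mathbf v_f)\le C(r,\eta)\,|\Lambda|^{1/2}\,\lambda_2^{-1/2-\eta}\,\varepsilon .
$$

Those hypotheses imply $\sqrt\varepsilon\le\min\{\lambda_2,\,|\mathbf v_f|^2/|\Lambda|^2\}$. Hence this bound is at most $C\varepsilon^{(1-\eta)/2}$ times (2), uniformly in $f$ and $Q$. The passage from the coefficients to the signal in [16, Theorem 2.11] is linear in the coefficient error, so the noise term in the reconstruction of $f$ improves in the same way.

### 2.4. Optimality

The lower bounds hold already for well connected signals. For a small absolute constant $c_0>0$, fixed in Section 6, let
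$$
\mathcal C=\{f\in L^2(\mathbb R):\ \|\mathcal Sf\|_{L^\infty}\le1,\ \ \mathcal Sf\ge c_0\text{ on }\Lambda\}.
$$
For $\alpha\in(0,1)$ define $R_\alpha>0$ and $N(\alpha)$ by
$$
R_\alpha^2\ln(e+R_\alpha/T)=\ln\tfrac1\alpha,\qquad N(\alpha)=(T+R_\alpha)(S+R_\alpha).
$$

**Theorem 2.6.** *There are absolute constants $c,C>0$ with the following properties.*

1. *Let $\alpha\le c$. Consider any deterministic method that evaluates $\mathcal Sf$ exactly at no more than $cN(\alpha)$ points of $\mathbb R^2$, possibly chosen adaptively. Then its error exceeds $\alpha$ for some $f\in\mathcal C$.*
2. *Let $\alpha\le\min\{c,1/T\}$. With $\varepsilon=c\alpha/T^2$ and suitable absolute values of $r,s,\delta$, Algorithm 1 uses at most $CN(\alpha)$ samples. For noise at most $\varepsilon/2$, its error is at most $\alpha$ for all $f\in\mathcal C$.*
3. *Let $S\le1$ and $0<\varepsilon\le1/T$. There are $f_0,f_1\in\mathcal C$ with $\|\mathcal Sf_0-\mathcal Sf_1\|_{L^\infty(\mathbb R^2)}\le\varepsilon/2$ and*
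$$
\operatorname{dist}(\mathbf v_{f_0},\mathbf v_{f_1})\ge c\sqrt{\frac{|\Lambda|}{\lambda_2(f_j)}}\;\varepsilon,\qquad j=0,1.
$$

## 3. Terminology and Prerequisites

In this section $C$ denotes absolute constants. Vectors carry the Euclidean norm, and inner products are linear in the first argument.

### 3.1. Time frequency analysis

For a scalar or vector-valued entire function $F$ and $a\in\mathbb C$ put
$$
[F](z)=|F(z)|e^{-\pi|z|^2/2},\qquad F_a(z)=F(z+a)\,e^{-\pi\bar az-\pi|a|^2/2}.
$$
The *shift* $F_a$ satisfies $[F_a](z)=[F](z+a)$. The Bargmann transform $\mathcal B$ maps $L^2(\mathbb R)$ onto the Fock space of entire functions with $[F]\in L^2(\mathbb C)$, and
$$
\mathcal Gf(x,y)=e^{-\pi ixy}\,\mathcal Bf(z)\,e^{-\pi|z|^2/2},\qquad z=x-iy.\tag{5}
$$
Moreover, $\mathcal G$ is an isometry and $|\mathcal G[\pi(\gamma)\varphi](p)|=e^{-\pi|p-\gamma|^2/2}$. See [10] for these facts.

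The frame $(\pi(\gamma)\varphi)_{\gamma\in\mathfrak a\mathbb Z^2}$ has a dual window $\tilde\varphi$ with $\mathcal G\tilde\varphi\in L^1$ [16, Section 4.3]. Thus every $f\in L^2(\mathbb R)$ has an expansion
$$
f=\sum_{\gamma\in\mathfrak a\mathbb Z^2}a_\gamma\,\pi(\gamma)\varphi,\qquad|a_\gamma|=|\langle f,\pi(\gamma)\tilde\varphi\rangle|\le\|\mathcal G\tilde\varphi\|_{L^1}\|\mathcal Gf\|_{L^\infty}.\tag{6}
$$

### 3.2. Zeros and minimum modulus

**Lemma 3.1.** *Let $F$ be entire with $[F]\le1$. Let $\ell,\rho>0$, and suppose that $[F](a)\ge e^{-\ell}$ for some $|a|\le\rho$. Let $a_1,\dots,a_n$ be the zeros of $F$ in $B_{2\rho}(0)$, and write $F=e^q\prod_j(z-a_j)$ on that disc. Then*
$$
n\le C(\ell+\rho^2),\qquad|q'(z)|\le C(\ell+\rho^2)/\rho\quad\text{for }|z|\le\rho .
$$

*Proof.* We have $|F(a)|\ge e^{-\ell}$ and $|a_j-a|\le3\rho$. Jensen's formula on $B_{6\rho}(a)$ gives $n\ln2\le\ell+49\pi\rho^2/2$.

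Let $\tilde F=F/\prod_j\frac{z-a_j}{3\rho}$. Each factor has modulus at least $1$ on $|z|=5\rho$ and at most $1$ at $a$. Hence $25\pi\rho^2/2-\ln|\tilde F|$ is a nonnegative harmonic function on $B_{2\rho}(0)$, and its value at $a$ is at most $C(\ell+\rho^2)$. Its gradient has length $|q'|$. Harnack's inequality and the gradient estimate for harmonic functions finish the proof. ∎

The next lemma is a finite version of the classical fact that a function of order zero has nearly constant modulus, on a logarithmic scale, along suitable circles; compare [5, Chapter 3].

**Lemma 3.2.** *There is an absolute constant $C_1$ with the following property. Let $\tau\in(0,\frac12]$, $\theta=\tau^2e^{-1/\tau}$ and $\ell\ge(r/\theta)^2$. Let $F$ be entire with $[F]\le1$ and $[F](a)\ge e^{-\ell}$ for some $|a|\le r$. Then there is $\rho\in[r,\tau\sqrt\ell]$ such that*
$$
[F](z)\le e^{C_1\tau\ell}\,[F](z_1)\qquad\text{whenever }|z_1|=\rho,\ \ |z|\le\rho+\theta\sqrt\ell .
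$$

*Proof.* Apply Lemma 3.1 with radius $\sqrt\ell$. Then $n\le C\ell$ and $|q'|\le C\sqrt\ell$ on $B_{\sqrt\ell}(0)$. The integral
$$
\int_0^\infty\ln\frac{\rho+b}{|\rho-b|}\,\frac{d\rho}\rho
$$
has a nonnegative integrand. It is finite and independent of $b>0$, and it vanishes for $b=0$. The interval $[\tau e^{-1/\tau}\sqrt\ell,\ \tau\sqrt\ell]$ has measure $1/\tau$ with respect to $d\rho/\rho$. It therefore contains a $\rho$ with
$$
\sum_j\ln\frac{\rho+|a_j|}{|\rho-|a_j||}\le C\tau n .
$$
We have $r\le\theta\sqrt\ell\le\tau\rho$. So the points $z$ in question satisfy $|z|\le(1+\tau)\rho<\sqrt\ell$ and $|z-a_j|\le(1+\tau)(\rho+|a_j|)$. It follows that
$$
\ln\frac{[F](z)}{[F](z_1)}\le\frac{\pi\rho^2}2+C\rho\sqrt\ell+\tau n+C\tau n\le C_1\tau\ell.\qquad∎
$$

### 3.3. A four point estimate

To a holomorphic function $H$ with values in $\mathbb C^n$ we associate
$$
u=|H|^2-1,\qquad V=(u,\ \partial u,\ H'\otimes H').\tag{7}
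$$
We have $\partial u=\langle H',H\rangle$ and $\bar\partial\partial u=|H'|^2=|H'\otimes H'|$. The last component of $V$ is holomorphic. Thus $\bar\partial V=(\overline{\partial u},\,|H'|^2,\,0)$, and
$$
|\bar\partial V|\le|V|.\tag{8}
$$

**Lemma 3.3.** *Let $0<2h\le t\le1$. Let $H$ be holomorphic on $B_t(w)$ with $|V|\le m$ there. If $|u|\le\nu$ at $w$ and at $w+h\zeta^j$, $j=0,1,2$, then*
$$
|V(w)|\le C\Big(\frac\nu{h^2}+\frac{mh}{t^2}\Big).
$$

*Proof.* Put $J=H-H(w)$ and $p=\langle J,H(w)\rangle$. Both are holomorphic, and $u=u(w)+2\operatorname{Re}p+|J|^2$. On $B_t(w)$ we have
$$
|J'|\le\sqrt m,\qquad|J|\le t\sqrt m,\qquad|p'|=|\partial u-\langle J',J\rangle|\le2m .
$$
By Cauchy's estimates, the partial derivatives of $u$ of order $k\in\{2,3\}$ are at most $Cmt^{1-k}$ on $B_{t/2}(w)$. Taylor's formula gives
$$
\frac13\sum_{j=0}^2\zeta^{-j}u(w+h\zeta^j)=h\,\partial u(w)+O(mh^2/t),
$$
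$$
\frac13\sum_{j=0}^2u(w+h\zeta^j)-u(w)=h^2|H'(w)|^2+O(mh^3/t^2).
$$
Together with $|u(w)|\le\nu$, this bounds all three components of $V(w)$. ∎

### 3.4. Vertex weighted graphs and synchronization

Write $x=\mathbf v_f$, and let $k\le Cr^2$ be the maximal degree of the graph. The matrix of the form
$$
\mathfrak q(y)=\sum_{e=(\lambda,\mu)}|x_\mu y_\lambda-x_\lambda y_\mu|^2
$$
is conjugate to $\mathcal L$ by a diagonal unitary matrix, and $\mathfrak q(x)=0$.

**Lemma 3.4.** *We have $|\Lambda|\lambda_2\le2k|x|^2$ and $\lambda_2\le2k\,\delta(f)$. If $f\in\mathcal C$, then $\lambda_2\ge c_0^2/(CT^2)$.*

*Proof.* We may assume $x\neq0$. The first claim follows from $(|\Lambda|-1)\lambda_2\le\operatorname{tr}\mathcal L\le k|x|^2$.

Let $\lambda$ attain the minimum in the definition of $\delta(f)$. Evaluating $\mathfrak q$ at the unit vector supported at $\lambda$ gives $\lambda_2(1-|x_\lambda|^2/|x|^2)\le\mathcal L_{\lambda,\lambda}\le k\delta(f)$. This proves the second claim if $|x_\lambda|^2\le|x|^2/2$. Otherwise $\lambda_2\le k|x|^2\le2k\delta(f)$.

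Finally let $f\in\mathcal C$ and $y\perp x$, and put $g_\lambda=y_\lambda/x_\lambda$. The Poincaré inequality for the rectangular grid gives
$$
|y|^2=\min_{t\in\mathbb C}|y-tx|^2\le\min_{t\in\mathbb C}\sum_\lambda|g_\lambda-t|^2\le CT^2\sum_{e=(\lambda,\mu)}|g_\lambda-g_\mu|^2\le CT^2c_0^{-2}\,\mathfrak q(y).\qquad∎
$$

The following bound is a variant of known estimates for eigenvector synchronization [8, 15, 9].

**Lemma 3.5.** *Let $0<8k\varepsilon'\le\lambda_2$. Suppose that the matrices $A^\lambda\succeq0$ satisfy*
$$
\big|\mathcal K_{A^\lambda}(p,p')-\mathcal Gf(p)\overline{\mathcal Gf(p')}\big|\le\varepsilon',\qquad\lambda\in\Lambda,\quad p,p'\in B_r(\lambda).\tag{9}
$$
*Then Steps 2 and 3 return a vector with $\operatorname{dist}(\mathbf v_*,x)\le8\varepsilon'\sqrt{k|\Lambda|/\lambda_2}$.*

*Proof.* Fix an edge $e=(\lambda,\mu)$, and write $b=b^e$ and $\xi=(x_\lambda,x_\mu)$. In operator norm $\|M^e-\xi\xi^*\|\le2\varepsilon'$. Since $bb^*$ is a best approximation of $M^e$ of rank at most one, we get $\|bb^*-\xi\xi^*\|\le4\varepsilon'$. This has two consequences.

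First, the terms of $\tilde{\mathfrak q}(y)$ and $\mathfrak q(y)$ belonging to $e$ are the forms of $bb^*$ and $\xi\xi^*$ at the vector $(-\bar y_\mu,\bar y_\lambda)$. Hence $|\tilde{\mathfrak q}(y)-\mathfrak q(y)|\le4k\varepsilon'|y|^2$, and the second eigenvalue of $\tilde{\mathfrak q}$ is at least $\lambda_2/2$.

Second,
$$
|b_\mu x_\lambda-b_\lambda x_\mu|^2=-\det(bb^*-\xi\xi^*)\le16\varepsilon'^2 ,
$$
so that $\tilde{\mathfrak q}(x)\le8k|\Lambda|\varepsilon'^2$.

Let $x^\perp$ be the component of $x$ orthogonal to $\mathbf y$. Then
$$
\operatorname{dist}(|x|\mathbf y,x)^2=2|x|\big(|x|-|\langle x,\mathbf y\rangle|\big)\le2|x^\perp|^2\le\frac{4\,\tilde{\mathfrak q}(x)}{\lambda_2}\le\frac{32k|\Lambda|\varepsilon'^2}{\lambda_2}.
$$
Moreover, (9) and Lemma 3.4 give $\big||\mathbf v_*|-|x|\big|\le|\Lambda|\varepsilon'/|x|\le\varepsilon'\sqrt{2k|\Lambda|/\lambda_2}$. The claim follows because $\sqrt{32}+\sqrt2<8$. ∎

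## 4. Determining relative phase changes

Throughout this section the parameters are as in Section 2.1. The functions $F:\mathbb C\to\mathbb C$ and $G:\mathbb C\to\mathbb C^n$ are entire and satisfy
$$
[F]\le1,\qquad[G]\le C_0,\qquad\max_{|a-\lambda|\le r}[F](a)\ge e^{-\ell}\quad\text{for all }\lambda\in\Lambda.\tag{10}
$$
We say that $G$ *fits* at a point $\omega$ if
$$
\big|[G](\omega)^2-[F](\omega)^2\big|\le C_0\,\varepsilon\,e^{d(\omega)^2}.
$$
The factor $e^{d(\omega)^2}$ is only needed for Corollary 2.5. No constant below depends on $n$.

Away from the zeros of $F$ put $H=G/F$, and define $u$ and $V$ by (7). Since $H(a+\cdot)=G_a/F_a$, Cauchy's estimates for $F_a$ and $G_a$ at the origin give $|H'|\le C[F]^{-2}$. Also $|H|\le C_0[F]^{-1}$. Therefore
$$
|V|\le C\,[F]^{-4},\qquad C=C(C_0).\tag{11}
$$

### 4.1. A weight adapted to the sampling set

Fix a smooth function $g\ge0$ on $[0,\infty)$ with $g=0$ on $[0,1]$ and $g(t)=\ln t$ for $t\ge2$. Define
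$$
\psi(z)=\begin{cases}50\,d(z)^2,&R\le64D,\\ 50\,d(z)^2+40R^2g(|z|/P),&R>64D.\end{cases}
$$
We record three properties of $\psi$. The first is
$$
\psi(z)\ge10L\qquad\text{if }d(z)\ge R.\tag{12}
$$
If $R\le64D$, this holds because $L\le5R^2$. If $R>64D$, it holds because $|z|\ge R$ and so $g(|z|/P)\ge\frac12\ln(R/D)\ge\frac14\ln(e+R/D)$.

Next, if $R>64D$, then $P>8D$ and $R\le P^2$. Hence
$$
R/P\le P\le4d(z)\qquad\text{for }|z|\ge P/2.\tag{13}
$$
The gradient of the second term of $\psi$ vanishes for $|z|\le P$ and is $O(R^2/P)=O(P^3)$ elsewhere. So in both cases
$$
|\nabla\psi|\le C(1+d)^3.\tag{14}
$$

Finally, $d^2$ has a Lipschitz gradient, with $0\le\Delta d^2\le4$. The second term of $\psi$ is harmonic off the annulus $P\le|z|\le2P$, and on that annulus its Laplacian is $O(R^2/P^2)$. The fine sites are placed there for this reason.

### 4.2. The extremal estimate

**Proposition 4.1.** *Let $K\ge1$, and let $\chi\ge0$ be a smooth function with $|\Delta\chi|\le2K$ and $|\nabla\chi|\le K\ell$. Suppose that $G$ fits at every $\omega\in\Omega$ with $\chi(\omega)<10L$. If $s\le s_0(r,K)$, then*
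$$
\sup\ |V|\,[F]^5e^{-\psi-\chi}\le C\Big(\ell^4\varepsilon\,\sup\big([F]^3e^{-\chi}\big)+\varepsilon^{10}\Big),
$$
*where $C$ depends only on $r,K,s,C_0$.*

*Proof.* Put $\phi=\psi+\chi$ and $\Xi=|V|[F]^5e^{-\phi}$. By (11), both $\Xi$ and $F^5V$ extend continuously by zero to the zeros of $F$, and $\Xi$ tends to zero at infinity. So $\Xi$ attains its maximum $M$ at a point $z_*$. We may assume $M>0$.

Let $\rho=P/R$ if $R>64D$ and $P-1\le|z_*|\le2P+1$. Let $\rho=1$ otherwise. The constants $c_1,c_2,C'$ below depend only on $r$ and $K$. In particular, they do not depend on $s$.

**a) $\Xi$ is large on a disc about $z_*$.** On $B=B_\rho(z_*)$ the function $\Phi=\frac{5\pi}2|z|^2+\phi$ satisfies $|\Delta\Phi|\le C'\rho^{-2}$. Using the logarithmic potential of $\mathbf 1_B\Delta\Phi$, we can write
$$
\Phi=\operatorname{Re}q+\beta\ \text{ on }B,\qquad q\text{ holomorphic},\quad\beta(z_*)=0,\quad|\nabla\beta|\le C'/\rho .
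$$
Let $U=e^{-q}F^5V$. Then $|U|=\Xi e^\beta\le C'M$ on $B$. By (8), also $|\bar\partial U|\le C'M$ away from the finitely many zeros of $F$ in $B$.

The Cauchy transform of $\mathbf 1_B\bar\partial U$ is bounded by $C'M$ and has Hölder constant at most $C'M$ for the exponent $\frac12$. Its difference with $U$ is bounded by $C'M$ and holomorphic off a finite set, hence holomorphic on $B$. Consequently
$$
|U(z)-U(z_*)|\le C'M\big(|z-z_*|/\rho\big)^{1/2},\qquad|z-z_*|\le\rho/2 .
$$
Since $|U(z_*)|=M$, there is $c_1\in(0,\frac14]$ such that
$$
\Xi\ge M/2\quad\text{on }B_*=B_{2c_1\rho}(z_*).\tag{15}
$$
In particular, $F$ has no zeros in $B_*$.

**b) The disc contains a site.** If $\phi\ge10L$ somewhere in $B_*$, then (11) and (15) give $M\le C\varepsilon^{10}$, and we are done. So assume that $\phi<10L$ on $B_*$. Then $d<R$ on $B_*$ by (12), and $G$ fits on $\Omega\cap B_*$.

Let $w$ be a point of $s\rho\,\mathbb Z^2$ closest to $z_*$. If $s\le c_1$, then $B_{c_1\rho}(w)\subseteq B_*$. The point $w$ is a coarse site if $\rho=1$ and a fine site otherwise. Put $\kappa=1+d(w)$. By (13), $1/\rho\le4\kappa$.

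**c) The weight is nearly constant close to $w$.** Every point of $Q$ is within distance $1$ of $\Lambda$. By (10), Lemma 3.1 therefore applies to $F_w$ with radius $\kappa+r$. It yields at most $C'\ell\kappa^2$ zeros, all of modulus at least $c_1\rho$, and a zero-free factor whose logarithmic derivative is at most $C'\ell\kappa^2$. Together with (14) this gives
$$
|\nabla\ln[F]|+|\nabla\phi|\le C'\ell\kappa^3\quad\text{on }B_{c_1\rho/2}(w).
$$
Put $t=c_2/(\ell\kappa^3)$, where $c_2\le c_1/8$ is small enough. Then $t\le c_1\rho/2$, and on $B_t(w)$ each of $[F]$ and $e^{-\phi}$ is within a factor $2$ of its value at $w$. Since $\Xi\le M\le2\,\Xi(w)$, we conclude that
$$
|V|\le2^7|V(w)|\quad\text{on }B_t(w).
$$

**d) Absorption.** The cluster of $w$ has radius $h=s/(\ell^2\kappa^6)=st^2/c_2^2$. For small $s$ we have $2h\le t$. Then $G$ fits at the four points of the cluster, so that $|u|\le4C_0\varepsilon e^{\kappa^2}[F](w)^{-2}$ there. Lemma 3.3 gives
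$$
|V(w)|\le C\,\ell^4\kappa^{12}e^{\kappa^2}\frac{\varepsilon}{[F](w)^2}+C's\,|V(w)| .
$$
If $C's\le\frac12$, the last term can be absorbed. Since $\psi(w)\ge50(\kappa-1)^2$, we arrive at
$$
M\le2\,\Xi(w)\le C\ell^4\varepsilon\cdot\kappa^{12}e^{\kappa^2-50(\kappa-1)^2}\cdot[F](w)^3e^{-\chi(w)} .
$$
The middle factor is bounded for $\kappa\ge1$. ∎

### 4.3. Implications

The error in the relative phase information is measured by
$$
\mathcal E(z,z')=\big|\langle G(z),G(z')\rangle-F(z)\overline{F(z')}\big|\;e^{-\pi(|z|^2+|z'|^2)/2}.
$$

**Proposition 4.2.** *Let $\eta\in(0,1)$, $s\le s_1(r,\eta)$ and $\lambda\in\Lambda$. If $G$ fits on $\Omega\cap B_L(\lambda)$, then*
$$
\mathcal E(z,z')\le C\,\delta^{-\eta}\varepsilon,\qquad z,z'\in B_r(\lambda),
$$
*where $C$ depends only on $r,\eta,s,C_0$.*

*Proof.* Let $\tau=\eta/(5C_1+55)$ and $\theta=\tau^2e^{-1/\tau}$. Choose $K\ge10$ with $K(\sqrt{1+\theta^2}-1)\ge6$. Take $s_1\le s_0(r,K)$ so small that $\delta\le s_1$ implies $\ell\ge(r/\theta)^2$.

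Apply Lemma 3.2 to $F_\lambda$. It gives $\rho\in[r,\tau\sqrt\ell]$ such that the circle $\Sigma=\partial B_\rho(\lambda)$ satisfies
$$
[F](z)\le e^{C_1\tau\ell}[F](z_1),\qquad z_1\in\Sigma,\quad|z-\lambda|\le\rho+\theta\sqrt\ell.\tag{16}
$$
By (10) it follows that $[F]\ge e^{-2\ell}$ on $\Sigma$.

We first bound $V$ on $\Sigma$. Fix $z_1\in\Sigma$ and put
$$
\chi(z)=K\ell\Big(\sqrt{1+|z-z_1|^2/\ell}-1\Big).
$$
Then $|\Delta\chi|\le2K$ and $|\nabla\chi|\le K\sqrt\ell$. If $\chi(z)<10L$, then $|z-z_1|<\sqrt\ell+L/\sqrt\ell$. As $9\le\ell\le L$, this implies $|z-\lambda|<3L/\sqrt\ell\le L$. So Proposition 4.1 applies.

For $|z-z_1|\ge\theta\sqrt\ell$ we have $e^{-\chi(z)}\le e^{-6\ell}\le[F](z_1)^3$. For the remaining $z$ we use (16). Thus
$$
\sup\big([F]^3e^{-\chi}\big)\le e^{3C_1\tau\ell}[F](z_1)^3 .
$$
Also $\varepsilon^{10}\le\varepsilon e^{-9\ell}\le\varepsilon[F](z_1)^3$. Furthermore $|z_1|\le\sqrt2\,T+\sqrt\ell\le2D$, so the second term of $\psi$, if present, vanishes at $z_1$. Hence $\psi(z_1)\le50\rho^2\le50\tau\ell$, while $\chi(z_1)=0$. Evaluating the conclusion of Proposition 4.1 at $z_1$, we obtain
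$$
\max_\Sigma|V|\le m:=\frac{C\ell^4e^{(3C_1+50)\tau\ell}\,\varepsilon}{\min_\Sigma[F]^2}.
$$

Now let $z,z'\in\Sigma$, and integrate along the shorter arc between them:
$$
\langle H(z),H(z')\rangle-1=u(z')+\int_{z'}^z\Big(\partial u(\xi)+\big\langle H'(\xi),\,H(z')-H(\xi)\big\rangle\Big)\,d\xi .
$$
On $\Sigma$ each of $|u|$, $|\partial u|$ and $|H'|^2$ is at most $m$. So the right-hand side has modulus at most $(1+\pi\rho)^2m$. Multiplying by $[F](z)[F](z')$ and using (16) gives
$$
\mathcal E\le C\ell^5e^{(5C_1+50)\tau\ell}\,\varepsilon\quad\text{on }\Sigma\times\Sigma .
$$

The function $\langle G_\lambda(z),G_\lambda(z')\rangle-F_\lambda(z)\overline{F_\lambda(z')}$ is holomorphic in $z$ and antiholomorphic in $z'$. Its modulus equals $\mathcal E(\lambda+z,\lambda+z')\,e^{\pi(|z|^2+|z'|^2)/2}$. By the maximum principle in each variable, the last bound extends to $B_\rho(\lambda)\times B_\rho(\lambda)$ at the cost of a factor $e^{\pi\rho^2}\le e^{4\tau\ell}$. Finally $\ell^5\le Ce^{\tau\ell}$ and $e^{(5C_1+55)\tau\ell}=\delta^{-\eta}$. ∎

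## 5. Proof of Theorem 2.3 and Corollary 2.5

We first translate matrices into entire functions. Let $A\succeq0$ have diagonal entries bounded by an absolute constant. Write $A=\sum_{j=1}^na^j(a^j)^*$, and let $G$ have the components $\mathcal B\big[\sum_\gamma a^j_\gamma\,\pi(\gamma)\varphi\big]$. Since $|A_{\gamma,\gamma'}|\le\max_\gamma A_{\gamma,\gamma}$, we have
$$
[G](p)^2=\mathcal K_A(p,p)\le C\Big(\sum_{\gamma\in\mathfrak a\mathbb Z^2}e^{-\pi|p-\gamma|^2/2}\Big)^2\le C_0^2\tag{17}
$$
with an absolute constant $C_0\ge2$. With $F=\mathcal Bf$, formula (5) gives
$$
\mathcal E(p,p')=\big|\mathcal K_A(p,p')-\mathcal Gf(p)\overline{\mathcal Gf(p')}\big|.\tag{18}
$$

*Proof of Theorem 2.3.* Fix a sufficiently small $s\le s_1(r,\eta)$. There are $O(s^{-2}(T+R)(S+R))$ coarse sites and $O(s^{-2}R^2)$ fine sites. This proves (3).

Fix $\lambda\in\Lambda$. Let $\tilde f$ be the part of the expansion (6) with $\gamma\in\Gamma_\lambda$, and let $A=(a_\gamma\overline{a_{\gamma'}})_{\gamma,\gamma'\in\Gamma_\lambda}$. For $p\in B_L(\lambda)$ we have
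$$
|\mathcal Gf(p)-\mathcal G\tilde f(p)|\le C\sum_{|\gamma-p|\ge L}e^{-\pi|p-\gamma|^2/2}\le Ce^{-L^2}\le\varepsilon/6,
$$
because $C$ is absolute here and $L\ge\ln(1/s)$ is large. Since $\mathcal K_A(p,p)=\mathcal S\tilde f(p)$, we get $|\mathcal K_A(p,p)-\mathcal Sf(p)|\le\varepsilon/2$. So $A$ is feasible. The objective has compact sublevel sets in the positive semidefinite cone, so a minimizer exists. By (6), the diagonal of every minimizer $A^\lambda$ is bounded by $\|\mathcal G\tilde\varphi\|_{L^1}^2$.

Let $G$ correspond to $A^\lambda$. Condition (10) follows from (17), from $\mathcal Sf\le1$ and from $\delta(f)\ge\delta$. On $\Omega\cap B_L(\lambda)$ we have $|[G]^2-[F]^2|\le3\varepsilon/2$, so $G$ fits there. Proposition 4.2 and (18) give (9) with $\varepsilon'=C\delta^{-\eta}\varepsilon$. If the constant in the theorem is large enough, then $8k\varepsilon'\le\lambda_2$, and Lemma 3.5 yields (4). ∎

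*Proof of Corollary 2.5.* We use the following facts from [16, Definition 2.6 and Section 7]. We have $\mathcal Sf\le1$ and $\varepsilon\le\lambda_2^2$. The sampling set $\Omega'$ contains all points of $s'\mathbb Z^2$ within distance $1/(2s')$ of $Q$, where $s'^2\le0.09/\ln\frac2{3\varepsilon}$. The diagonal of $A_*\succeq0$ is bounded by an absolute constant. Finally, the function $E(p)=\mathcal K_{A_*}(p,p)-\mathcal Sf(p)$ satisfies $|E|\le3\varepsilon/2$ on $\Omega'$.

Let $G$ correspond to $A_*$. The function $E$ extends holomorphically to $p\in\mathbb C^2$ as
$$
\big(\langle G(z),G(z')\rangle-F(z)\overline{F(z')}\big)\,e^{-\pi(p_1^2+p_2^2)},\qquad z=p_1-ip_2,\quad z'=\overline{p_1+ip_2}.
$$
By (17) this extension is bounded by $Ce^{2\pi|\operatorname{Im}p|^2}$. For $p_0\in Q$ let $E_0=E\,e^{-\pi|\cdot-p_0|^2/8}$ on $\mathbb R^2$. Shifting the contour in the Fourier integral gives $|\widehat{E_0}(\xi)|\le Ce^{-8\pi|\xi|^2/17}$.

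As in [16, Sections 4.4 and 6.2], split off the frequencies $|\xi|>1/(4s')$ and apply the sampling formula with a Schwartz kernel to the rest. This yields
$$
\|E_0\|_{L^\infty}\le C\|E_0\|_{\ell^\infty(s'\mathbb Z^2)}+C\int_{|\xi|>1/(4s')}|\widehat{E_0}|\le C\big(\varepsilon+e^{-\pi/(32s'^2)}+e^{-\pi/(34s'^2)}\big).
$$
The right-hand side is at most $C\varepsilon$, because $\pi/34>0.09$. Choosing $p_0$ nearest to $p$, we get $|E(p)|\le C\varepsilon e^{d(p)^2}$. So $G$ fits at every point of the plane, with an absolute $C_0$.

Put $\delta=\min\{s,\delta(f)\}$, with $s$ as in Theorem 2.3. By Lemma 3.4, $\delta\ge\lambda_2/C\ge\sqrt\varepsilon/C$, so $\delta\ge\varepsilon$ for small $\varepsilon$. Proposition 4.2 gives (9) with $\varepsilon'=C\lambda_2^{-\eta}\varepsilon$. Since $\varepsilon'/\lambda_2\le C\varepsilon^{(1-\eta)/2}$, Lemma 3.5 applies for small $\varepsilon$ and gives the claim. ∎

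## 6. Proof of Theorem 2.6

All constants in this section are absolute. Here we write $x=\operatorname{Re}z$ and $y=\operatorname{Im}z$.

### 6.1. Functions that vanish at the samples

**Lemma 6.1.** *Let $0<b\le\frac1{10}$, and let $X\subseteq\mathbb C$ consist of $n\le bN(\alpha)$ points. Then there are $a\in Q$ and an entire function $\Pi$ vanishing on $X$ such that*
$$
[\Pi](z)\le e^{-\pi|z-a|^2/4}\quad(z\in\mathbb C),\qquad[\Pi](a)\ge\alpha^{9b}.
$$

*Proof.* It suffices to find an entire function $\Pi_0\not\equiv0$ vanishing on $X$ for which $W=|\Pi_0|e^{-\pi|z|^2/4}$ satisfies
$$
\ln\sup_{\mathbb C}W-\ln\max_QW\le9b\ln\tfrac1\alpha.\tag{19}
$$
Indeed, we may then normalize so that $\sup W=1$, let $a$ maximize $W$ on $Q$, and put $\Pi=\Pi_0\,e^{\pi\bar az/2-\pi|a|^2/4}$.

*Case $R_\alpha\le T/\sqrt b$.* Here $n\le2\sqrt b\,T(S+R_\alpha)$. Put
$$
p(z)=\prod_{\xi\in X}\sin\frac{\pi(z-\xi)}{2T},\qquad\Pi_0=p\,e^{\pi z^2/4},
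$$
so that $W=|p|e^{-\pi y^2/2}$. The function $|p|$ has period $2T$, and $p$ has exponential type $\pi n/(2T)$. By the Phragmén–Lindelöf principle, $y\mapsto\ln\max_{|x|\le T}|p(x+iy)|$ is Lipschitz with constant $\pi n/(2T)$. Comparing the heights $\pm(S+t)$ and $\pm S$, we bound the left side of (19) by
$$
\sup_{t\ge0}\Big(\pi\Big(\frac n{2T}-S\Big)t-\frac{\pi t^2}2\Big)=\frac\pi2\Big(\frac n{2T}-S\Big)_+^2\le\frac\pi2\,bR_\alpha^2\le2b\ln\tfrac1\alpha .
$$

*Case $R_\alpha>T/\sqrt b$.* Here $n\le4bR_\alpha^2\le\pi R_\alpha^2/4$. Let $\Pi_0$ be a multiple of $\prod_{\xi\in X}(z-\xi)$ whose maximum modulus on $[-T,T]$ is $1$. Then $\max_QW\ge e^{-\pi T^2/4}$. Bernstein's inequality for the growth of a polynomial off an interval gives
$$
|\Pi_0(z)|\le(1+2|z|/T)^n\le(1+2R_\alpha/T)^n\,e^{n|z|^2/R_\alpha^2}.
$$
So the left side of (19) is at most
$$
n\ln(1+2R_\alpha/T)+\frac{\pi T^2}4\le8bR_\alpha^2\ln(e+R_\alpha/T)+bR_\alpha^2\le9b\ln\tfrac1\alpha.\qquad∎
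$$

### 6.2. The number of samples

*Proof of Theorem 2.6 (1).* We begin with a reference signal. The Weierstrass sigma function $\sigma_W$ of $\mathbb Z+i\mathbb Z$ vanishes exactly on that lattice, and $[\sigma_W]$ is periodic with respect to it [17, Chapter 1]. The lattice $e^{i\pi/4}(\mathbb Z+i\mathbb Z)$ has index two in $\mathfrak a\mathbb Z^2$. Let $\Theta$ be the shift of $\sigma_W(e^{-i\pi/4}\,\cdot)$ by $\mathfrak a/2$, scaled so that $\sup[\Theta]=\frac12$. On $\mathfrak a\mathbb Z^2$ the function $[\Theta]$ takes at most two values, both positive. Call the smaller one $3c_*$.

For $t<1$ close to $1$, the function $F_0(z)=\Theta(tz)$ belongs to the Fock space and satisfies
$$
[F_0]\le\tfrac12\ \text{ on }\mathbb C,\qquad[F_0]\ge2c_*\ \text{ on }\Lambda .
$$
We require $c_0\le c_*^2$. Then $f_0=\mathcal B^{-1}F_0\in\mathcal C$.

Suppose that a method uses at most $bN(\alpha)$ points, where $b\le\frac1{10}$ will be chosen below. Let $X$ be the set of points it queries on the input $f_0$. We shall construct $f_1\in\mathcal C$ with $\mathcal Sf_1=\mathcal Sf_0$ on $X$ and $\operatorname{dist}(\mathbf v_{f_0},\mathbf v_{f_1})>2\alpha$. The method then returns the same vector for $f_0$ and $f_1$, which proves the claim.

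Take $\Pi$ and $a$ from Lemma 6.1, and put $\ell'=1+9b\ln\frac1\alpha$. Choose $\lambda,\mu\in\Lambda$ with $|\lambda-a|\le1$ and $|\mu-\lambda|=\mathfrak a$. After shifting all functions and translating all sets, we may assume that $\lambda=0$. Lemma 3.1 with radius $1$ yields at most $C\ell'$ zeros $a_j$ of $\Pi$, and
$$
\ln\frac{|\Pi(a)|}{|\Pi(z)|}\le C\ell'+\sum_j\ln\frac3{|\rho-|a_j||},\qquad|z|=\rho\le\tfrac12 .
$$
The mean of the right-hand side over $\rho\in[\frac14,\frac12]$ is at most $C\ell'$. Since $\mathfrak a>\frac12$, there is a $\rho$ in this interval such that $\tilde\Pi(z)=z(z-\mu)\Pi(z)$ satisfies
$$
|\tilde\Pi|\ge e^{-C\ell'}\ \text{ on }|z|=\rho,\qquad[\tilde\Pi](z)\le Ce^{-|z|^2/2}\ \text{ on }\mathbb C .
$$

Let $I$ be the sum of the principal parts of $F_0/\tilde\Pi$ at its poles in $B_\rho(0)$, and let $Y=\tilde\Pi I$. Then $Y$ is entire. At the zeros of $\tilde\Pi$ inside $B_\rho(0)$ we have $Y=F_0$, and at all other zeros of $\tilde\Pi$ we have $Y=0$. For $|z|\ge1$,
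$$
|I(z)|=\Big|\frac1{2\pi i}\int_{|\xi|=\rho}\frac{F_0(\xi)}{\tilde\Pi(\xi)}\,\frac{d\xi}{z-\xi}\Big|\le e^{C\ell'}.
$$
With the maximum principle on the unit disc, this gives $[Y](z)\le e^{C_2\ell'}e^{-|z|^2/2}$ on $\mathbb C$. The constant $C_2\ge1$ does not depend on $b$.

Choose $\vartheta\in\mathbb R$ with $|e^{i\vartheta}-1|=c_*e^{-C_2\ell'}$, and put
$$
F_1=F_0+(e^{i\vartheta}-1)Y .
$$
Then $F_1$ lies in the Fock space and $[F_1-F_0]\le c_*$. After undoing the shift, it defines a signal $f_1\in\mathcal C$. At each zero of $\tilde\Pi$, the value of $F_1$ is that of $F_0$ or of $e^{i\vartheta}F_0$. Hence $\mathcal Sf_1=\mathcal Sf_0$ on $X$. Moreover $F_1(\lambda)=e^{i\vartheta}F_0(\lambda)$ and $F_1(\mu)=F_0(\mu)$. These two coordinates alone give
$$
\operatorname{dist}(\mathbf v_{f_0},\mathbf v_{f_1})\ge\sqrt2\,c_*|e^{i\vartheta}-1|\ge c_*^2e^{-C_2}\alpha^{9bC_2}.
$$
With $b=1/(18C_2)$, the right-hand side is a constant multiple of $\sqrt\alpha$. It exceeds $2\alpha$ for small $\alpha$. ∎

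*Proof of Theorem 2.6 (2).* Apply Theorem 2.3 with $r=1$, $\eta=\frac12$ and $\delta=\min\{s,c_0\}$. For $f\in\mathcal C$, Lemma 3.4 gives $\lambda_2\ge1/(CT^2)$, and $|\Lambda|\le CT^2$. If $c$ is small, the hypotheses hold for $\varepsilon=c\alpha/T^2$, and the error is at most $CT^2\varepsilon\le\alpha$.

Since $\alpha\le\min\{c,1/T\}$, we have $L\le4\ln\frac1\alpha$. Since $D\le CT$, it follows that $R^2\ln(e+R/T)\le C\ln\frac1\alpha$. Thus $R\le CR_\alpha$, and (3) gives $|\Omega|\le CN(\alpha)$. ∎

### 6.3. The dependence on the noise

*Proof of Theorem 2.6 (3).* Let $t=1-T^{-2}$, and define $f_j=\mathcal B^{-1}F_j$ by
$$
F_0(z)=\tfrac12e^{\pi tz^2/2},\qquad F_1(z)=e^{i\varepsilon z}F_0(z).
$$
Then
$$
[F_0]=\tfrac12e^{-\pi x^2/(2T^2)-\pi(1+t)y^2/2},\qquad[F_1]=e^{-\varepsilon y}[F_0].
$$
Both functions are square integrable and at most $1$. On $Q$ they are at least $\frac12e^{-1-3\pi/2}$. So $f_0,f_1\in\mathcal C$ if we fix $c_0=\min\{c_*^2,\frac14e^{-2-3\pi}\}$. Using $|y|\le e^{|y|-1}$, we find
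$$
\big|[F_1]^2-[F_0]^2\big|\le\frac\varepsilon2\,|y|\,e^{2|y|-\pi y^2}\le\frac\varepsilon2\,e^{9/(4\pi)-1}\le\frac\varepsilon2 .
$$
Pair the points $x$ and $-x$ of $\Lambda$ on the real axis. Since $\varepsilon T\le1$,
$$
\operatorname{dist}(\mathbf v_{f_0},\mathbf v_{f_1})^2\ge2c_0\sum_{x\in\mathfrak a\mathbb Z,\ 0<x\le T}\sin^2(\varepsilon x)\ge\varepsilon^2T^3/C .
$$
On the other hand $|\Lambda|\le CT$, because $S\le1$. By Lemma 3.4, $|\Lambda|/\lambda_2(f_j)\le CT^3$, and the claim follows. ∎
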